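# A SHORT PROOF OF THE XU–ZIKATANOV IDENTITY FOR THE METHOD OF SUBSPACE CORRECTIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Xu–Zikatanov identity under its original hypotheses: a real Hilbert space is the sum of finitely many closed subspaces, and the subspace solvers, which may be inexact and nonsymmetric, satisfy the usual invertibility and contraction conditions. Completing one square shows that the squared error after a sweep is the value of an unconstrained least squares problem. One half of the identity then follows from a trial vector, and the other half from the triangle inequality.

## 1. INTRODUCTION

The method of successive subspace corrections solves a linear problem by correcting the error in several subspaces in turn. Gauss–Seidel, multigrid and multiplicative Schwarz iterations are of this type, and so is the method of alternating projections. The exact contraction factor of one sweep was found by Xu and Zikatanov [14, Theorem 4.2]. The purpose of this paper is to prove their theorem in a simpler way.

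Let a real Hilbert space $V$ be the sum of closed subspaces $V_1,\dots,V_J$, and let $T_i:V\to V_i$ satisfy conditions (**A1**) and (**A2**) of §2. Put $E=(I-T_J)\cdots(I-T_1)$ and $\bar T_i=T_i+T_i^*-T_i^*T_i$. Define $p(v)\ge 0$ by

$$
p(v)^2=\inf_{\sum_i v_i=v}\ \sum_{i=1}^J(T_i\bar T_i^{-1}T_i^*w_i,w_i),\qquad w_i=\sum_{j=i}^Jv_j-T_i^{-1}v_i,
\tag{1.1}
$$

where $v_i\in V_i$. The theorem states that

$$
\|E\|^2=\frac{c_0}{1+c_0},\qquad c_0=\sup_{\|v\|=1}p(v)^2<\infty .
\tag{1.2}
$$

We shall obtain it from a formula for each individual error (see Proposition 3.2):

$$
\|Eu\|^2=\min_{v\in V}\big(\|u-v\|^2+p(v)^2\big).
\tag{1.3}
$$

The advantage of (1.3) is that $v$ is free. The constraint $\sum_iv_i=v$ therefore disappears, and the components $v_i$ can be chosen one at a time. Since $p$ is a seminorm, each of the two inequalities in (1.2) follows from (1.3) in one line.

Several proofs of the identity have appeared since [14]. We mention Cho, Xu and Zikatanov [6], Vassilevski [13], the auxiliary space proof of Chen [5] (see also [11, 15]), the additive analysis of Brenner [3, 4], and the recent nonlinear extension of Park [10]. The closest precedent for (1.3) known to us is the symmetric Gauss–Seidel decomposition theorem of Li, Sun and Toh [8]. The proof below needs no block operators, no additive Schwarz or auxiliary space lemma, and no spectral theory. It inverts only the local operators already inverted in (1.1). The only theorems it quotes are the Lax–Milgram lemma, to make sense of (1.1), and the open mapping theorem, to see that $c_0$ is finite.

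The hypotheses are stated in §2. The proof is given in §3, which ends with a comparison with earlier work. In §4 we read off the other customary forms of the identity and specialize (1.3) to alternating projections.

## 2. MSC: NOTATION AND ASSUMPTIONS

Let $V\neq\{0\}$ be a real Hilbert space of any dimension, and let $V_1,\dots,V_J$ be closed subspaces. In the method of subspace corrections (MSC), the correction in $V_i$ multiplies the error by $I-T_i$, where $T_i:V\to V_i$ is linear. Accordingly we set

$$
E_0=I,\qquad E_i=(I-T_i)E_{i-1},\qquad E=E_J .
$$

The hypotheses of [14] are the following.

(**A0**) $V=\sum_{i=1}^JV_i$.

(**A1**) Each $T_i$ has range $V_i$ and restricts to an isomorphism of $V_i$.

(**A2**) There is $\omega\in(0,2)$ such that $\|T_iv\|^2\le\omega(T_iv,v)$ for all $v\in V$ and all $i$.

By (**A2**), $\|T_i\|\le\omega$. Adjoints are taken in $V$, and $T_i^{-1}$, $\bar T_i^{-1}$ denote the inverses of the restrictions to $V_i$. We first check that (1.1) is meaningful. These facts are part of [14, Lemma 4.1], and we include their proof.

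**Lemma 2.1.** *Assume* (**A1**) *and* (**A2**). *Then $T_i^*$ and $\bar T_i$ map $V$ into $V_i$, and the restriction of $\bar T_i$ to $V_i$ has a bounded, symmetric, positive definite inverse.*

*Proof.* If $y\perp V_i$, then $\|T_iy\|^2\le\omega(T_iy,y)=0$, so $(T_i^*v,y)=0$ for every $v\in V$. Thus $T_i^*$ maps into $V_i$, and hence so does $\bar T_i$. Moreover,

$$
(\bar T_iv,v)=2(T_iv,v)-\|T_iv\|^2\ge(2/\omega-1)\|T_iv\|^2 .
$$

By (**A1**), the symmetric operator $\bar T_i$ is therefore coercive on $V_i$, and the Lax–Milgram lemma applies. $\square$

We shall use the norm $|y|_i=(\bar T_i^{-1}y,y)^{1/2}$ on $V_i$. The $i$th term in (1.1) is then $|T_i^*w_i|_i^2$.

## 3. A MINIMUM PRINCIPLE FOR THE PRODUCT OF NONEXPANSIVE OPERATORS

### 3.1. One correction

All the algebra of the proof is in the next lemma.

**Lemma 3.1.** *Assume* (**A1**) *and* (**A2**). *Let $u,x\in V$, $z\in V_i$ and $w=x+z-T_i^{-1}z$. Then*

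$$
\|u-x-z\|^2+|T_i^*w|_i^2=\|(I-T_i)u-x\|^2+|z+T_i^*x-\bar T_iu|_i^2 .
\tag{3.1}
$$

*Proof.* We drop the index $i$. For any $s\in V$, expanding the squares gives

$$
\|s-w\|^2-\|s-w-Ts\|^2=(\bar Ts,s)-2(T^*w,s)=|T^*w-\bar Ts|^2-|T^*w|^2 .
$$

The second equality uses $(\bar T^{-1}y,\bar Ts)=(y,s)$ for $y\in V_i$. Now take $s=u-T^{-1}z$. Since $Ts=Tu-z$ and $\bar TT^{-1}z=z+T^*T^{-1}z-T^*z$, we have

$$
s-w=u-x-z,\qquad s-w-Ts=(I-T)u-x,\qquad T^*w-\bar Ts=z+T^*x-\bar Tu .
$$

This is (3.1). $\square$

### 3.2. One sweep

We next apply the lemma to each subspace in turn. This step does not require (**A0**), as (1.1) defines $p$ on $\sum_iV_i$ in any case.

**Proposition 3.2.** *Assume* (**A1**) *and* (**A2**). *Then, for every $u\in V$,*

$$
\|Eu\|^2=\min_{v\in\sum_iV_i}\big(\|u-v\|^2+p(v)^2\big).
\tag{3.2}
$$

*Proof.* Take any $v_i\in V_i$, and put $v=\sum_iv_i$ and $x_i=\sum_{j>i}v_j$. Lemma 3.1, with $E_{i-1}u$, $x_i$, $v_i$ in place of $u$, $x$, $z$, reads

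$$
\|E_{i-1}u-x_{i-1}\|^2+|T_i^*w_i|_i^2=\|E_iu-x_i\|^2+|v_i+T_i^*x_i-\bar T_iE_{i-1}u|_i^2 .
$$

Since $x_0=v$ and $x_J=0$, summation over $i$ yields

$$
\|u-v\|^2+\sum_{i=1}^J|T_i^*w_i|_i^2=\|Eu\|^2+\sum_{i=1}^J|v_i+T_i^*x_i-\bar T_iE_{i-1}u|_i^2 .
\tag{3.3}
$$

Hence $\|u-v\|^2+p(v)^2\ge\|Eu\|^2$ for every $v\in\sum_iV_i$. As $x_i$ involves only $v_{i+1},\dots,v_J$, we may choose successively

$$
v_i=\bar T_iE_{i-1}u-T_i^*x_i\in V_i,\qquad i=J,J-1,\dots,1 .
\tag{3.4}
$$

The last sum in (3.3) then vanishes, so equality is attained. $\square$

### 3.3. Main result

**Theorem 3.3** (Xu and Zikatanov). *Assume* (**A0**), (**A1**) *and* (**A2**), *and let*

$$
c_0=\sup_{\|v\|=1}\ \inf_{\sum_iv_i=v}\ \sum_{i=1}^J(T_i\bar T_i^{-1}T_i^*w_i,w_i),\qquad w_i=\sum_{j=i}^Jv_j-T_i^{-1}v_i ,
$$

*where $v_i\in V_i$. Then $c_0<\infty$ and*

$$
\|(I-T_J)\cdots(I-T_1)\|^2=\frac{c_0}{1+c_0}.
$$

*Proof.* Each $w_i$ is a bounded linear function of $(v_1,\dots,v_J)$, so $(\sum_i|T_i^*w_i|_i^2)^{1/2}$ is a bounded seminorm of $(v_1,\dots,v_J)$. Since decompositions can be added and scaled, $p$ is a seminorm on $V$. By (**A0**) and the open mapping theorem, there is a constant $C$ such that every $v$ has a decomposition with $\sum_i\|v_i\|^2\le C\|v\|^2$. Thus $c_0<\infty$, and $p(v)\le\sqrt{c_0}\,\|v\|$ for all $v\in V$.

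Let $\|u\|=1$. The trial vector $v=u/(1+c_0)$ in (3.2) gives

$$
\|Eu\|^2\le\frac{c_0^2}{(1+c_0)^2}+\frac{c_0}{(1+c_0)^2}=\frac{c_0}{1+c_0}.
$$

If instead $v$ is a minimizer in (3.2), the triangle inequality and the Cauchy–Schwarz inequality in $\mathbb R^2$ give

$$
p(u)^2\le\big(\sqrt{c_0}\,\|u-v\|+p(v)\big)^2\le(1+c_0)\big(\|u-v\|^2+p(v)^2\big)=(1+c_0)\|Eu\|^2 .
$$

Taking the supremum over $u$ in both displays proves the theorem. $\square$

*Remark.* If $T_i=P_i$ is the orthogonal projection onto $V_i$, then $|T_i^*w_i|_i=\|P_i\sum_{j>i}v_j\|$. What is needed from Lemma 3.1 then reduces to the theorem of Pythagoras:

$$
\min_{z\in V_i}\|u-x-z\|^2+\|P_ix\|^2=\|(I-P_i)(u-x)\|^2+\|P_ix\|^2=\|(I-P_i)u-x\|^2 .
$$

### 3.4. Relationship with earlier proofs

The proof in [14] expresses $I-E^*E$ by block triangular operators on a product space and refactors the result. It then identifies a constrained minimum through the inverse of a block operator.

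The auxiliary space proofs [5, 11, 15], which are written in finite dimensions, organize this into four steps. The sweep is identified with a block Gauss–Seidel iteration on $V_1\times\cdots\times V_J$. The inverse of the symmetrized block iteration is computed. The auxiliary space lemma transfers this inverse to $V$. Finally, an extreme eigenvalue gives $\|E\|$. Brenner [3, 4] works through the additive Schwarz theory, which rests on a lemma of the same kind.

Park [10] works in Hilbert space without block inverses and proves a more general, nonlinear theorem. His route to (1.2) combines an energy identity, an exchange of summations, and the construction of a right-hand side that produces prescribed corrections. A further sup–inf argument, using a nearest point in the closure of an affine space, then identifies the constant.

Here these steps are replaced by the single expansion (3.1), the recursion (3.4), and the two estimates in Theorem 3.3. The main saving is in the lower bound for $\|E\|$. The triangle inequality makes it unnecessary to solve the constrained problem (1.1) for a prescribed $v$, so no equation on $V$ or on the product space has to be shown solvable.

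Several ingredients have precedents. For exact solvers in finite dimensions, the left side of (3.3) is, up to normalization and the order of the blocks, the proximal functional of Li, Sun and Toh [8]. They show that a symmetric Gauss–Seidel cycle minimizes it, and they too eliminate the blocks one at a time [8, §3]. Proposition 3.2 may be regarded as a version of their result for general solvers in Hilbert space, with attention to the minimum value rather than the minimizer.

The case $v_1=\dots=v_J=0$ of (3.3) is the telescoping energy identity used by Bramble, Pasciak, Wang and Xu [2]; see [14, (4.12)]. The balance (3.1) is akin to the unitary dilation of a contraction [7] and to the energy relations of adaptive filtering [12]. The right side of (3.2) is a Moreau envelope [9], or a parallel sum of quadratic forms [1]. Such envelopes have also been compared with randomly permuted coordinate sweeps [16]. What we have not found in earlier work is the deduction of Theorem 3.3 from (3.2).

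## 4. SOME CONSEQUENCES

Nothing in this section is needed for Theorem 3.3.

### 4.1. Other forms of the identity

The auxiliary space proofs also yield a second expression for the constant and a formula for the symmetrized iteration (see [5, 15]). Both are contained in (3.3).

**Corollary 4.1.** *Assume* (**A0**), (**A1**) *and* (**A2**). *Then, for every $v\in V$,*

$$
\big((I-E^*E)^{-1}v,v\big)=\|v\|^2+p(v)^2=\min_{\sum_iv_i=v}\ \sum_{i=1}^J\Big|v_i+T_i^*\sum_{j>i}v_j\Big|_i^2 .
\tag{4.1}
$$

*The unique minimizing decomposition, here and in* (1.1), *is given by* (3.4) *with $u=(I-E^*E)^{-1}v$.*

*Proof.* Since $\|E\|<1$, the vector $u$ is well defined. Define $v_i$ by (3.4) and put $d_i=E_iu-x_i$. From $(I-T_i^*)(I-T_i)=I-\bar T_i$ we get

$$
(I-T_i^*)d_i-d_{i-1}=v_i+T_i^*x_i-\bar T_iE_{i-1}u=0 .
$$

Hence $u-\sum_iv_i=d_0=E^*d_J=E^*Eu$, that is, $\sum_iv_i=v$. No other decomposition of $v$ annihilates the last sum in (3.3). This one is therefore the unique minimizer in (1.1), and $p(v)^2=\|Eu\|^2-\|u-v\|^2$. As $\|u\|^2-\|Eu\|^2=(u,v)$, it follows that $\|v\|^2+p(v)^2=(u,v)$. This is the first equality in (4.1).

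By (3.3) with $u=0$, the sums in (4.1) and (1.1) differ by $\|v\|^2$ for every decomposition of $v$. This gives the remaining assertions. $\square$

### 4.2. The method of alternating projections

Let $M_1,\dots,M_J$ be closed subspaces of a real Hilbert space $H$, and let $M=\bigcap_iM_i$. Because Proposition 3.2 does not use (**A0**), it gives the error after one cycle of projections whether or not $\sum_iM_i^\perp$ is closed.

**Corollary 4.2.** *For every $u\in H$,*

$$
\|P_{M_J}\cdots P_{M_1}u-P_Mu\|^2=\min_{v_i\in M_i^\perp}\Big(\Big\|u-P_Mu-\sum_{i=1}^Jv_i\Big\|^2+\sum_{i=1}^J\operatorname{dist}\Big(\sum_{j>i}v_j,\,M_i\Big)^2\Big).
$$

*Proof.* Take $V=H$, $V_i=M_i^\perp$ and $T_i=I-P_{M_i}$, so that (**A1**) and (**A2**) hold with $\omega=1$. Then $|T_i^*w_i|_i=\operatorname{dist}(x_i,M_i)$ and $EP_M=P_M$. Now apply (3.3) and (3.4) to $u-P_Mu$. $\square$
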